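# Least Distortion Problems in Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hierarchy may have to distort a metric on $n$ points by a factor $n-1$. We ask how much of this error disappears when clusters may overlap. For pyramids and for the $k$-ultrametrics of Jardine and Sibson, the worst case remains linear. For indexed weak hierarchies, that is, for quasi-ultrametrics, it is $\Theta(\sqrt n)$, and it is already $\Omega(\sqrt n/\log n)$ in the Euclidean plane. The least distortion of a given metric by a quasi-ultrametric is NP-hard to approximate within $n^{1/4-\varepsilon}$. The order $\sqrt n$ and the hardness extend to the $(k+2)$-point inequality, and the corresponding $L_\infty$ approximation problems are NP-hard.

**Résumé:** Nous mesurons ce que l'empiétement des classes fait gagner en précision. Pour une distance sur $n$ points, la distorsion dans le pire des cas reste linéaire avec les pyramides et les $k$-ultramétriques, mais devient $\Theta(\sqrt n)$ avec les quasi-ultramétriques. Dans ce dernier modèle, il est NP-difficile d'approcher la distorsion optimale à un facteur $n^{1/4-\varepsilon}$ près.

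**Keywords:** Distortion; Complexity; Weak hierarchies; Quasi-ultrametrics; Modular graphs.

## 1. Introduction

A clustering method replaces a metric $d$ on an $n$-set $X$ by a dissimilarity $\delta$ of a prescribed type. The *distortion* is at most $D$ if $d\le\delta\le Dd$. Three groups of earlier results bear on this criterion.

*Nonoverlapping clusters.* For ultrametrics, a multiple of the subdominant is optimal, and the worst distortion is $n-1$. The $L_\infty$ approximation is also polynomial (Farach, Kannan, and Warnow 1995).

*Several trees.* The minimum of two ultrametrics achieves distortion $O(\sqrt{n\log n})$, by the construction of Bartal, Fandina, and Neiman (2022). Chen, Tan, and Xu (2025) give polynomial lower bounds for any fixed number of trees. In the plane, two trees achieve constant distortion (Bikeev, Kupavskii, and Turevskii 2025; Le, Milenković, Solomon, and Zhang 2025).

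*Overlapping clusters.* Barthélemy and Brucker (2001) proved that $L_p$ approximation, $p<\infty$, is NP-hard for pyramids, quasi-ultrametrics, $k$-ultrametrics, and the $(k+2)$-point inequality. They left $p=\infty$ open. Their instances have distances 1 and 2, so that even a constant dissimilarity has distortion at most 2. Dourado, Petito, Teixeira, and de Figueiredo (2008) proved the sandwich problem NP-complete for hereditary clique-Helly graphs, whose maximal cliques form weak hierarchies. Encoded with three distance values, this gives a constant gap.

Barthélemy and Brucker asked whether overlap lowers the cost of computing a best fit. We ask *whether it lowers the error of that fit, and whether the gain can be estimated.* Pyramids and $k$-ultrametrics gain only a constant factor in the worst case, whereas quasi-ultrametrics gain exactly a square root. Their optimal distortion, however, is NP-hard to approximate within $n^{1/4-\varepsilon}$.

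Our upper bound removes the logarithm from the bound for two ultrametrics. The main contributions are the lower bounds and the hardness. A weak hierarchy need not be a union of boundedly many hierarchies, so lower bounds for trees do not apply, and we know of no earlier lower bound growing with $n$. Polynomial inapproximability was known for a different target, Euclidean space of fixed dimension (Matoušek and Sidiropoulos 2010).

Section 2 recalls the models. Section 3 proves the order $\sqrt n$ and the hardness. Section 4 treats the plane, the other models, and the $L_\infty$ norm.

## 2. Clustering Models

### 2.1 Class Models

A family of subsets of $X$, called clusters, is a *weak hierarchy* if there are no points $x_1,x_2,x_3$ and clusters $C_1,C_2,C_3$ with $x_i\in C_j$ exactly when $i\ne j$ (Bandelt and Dress 1989). This property survives the addition of $X$, the singletons, and all nonempty intersections. The result is a *quasi-hierarchy*. An *index* on it is a real function which vanishes on singletons and increases strictly with inclusion.

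A family is *laminar* if any two members are disjoint or nested. The three clusters of a forbidden configuration overlap pairwise, so the union of two laminar families is a weak hierarchy.

### 2.2 Distance Models

Our dissimilarities are real-valued and positive off the diagonal. A *quasi-ultrametric* satisfies the four-point inequality

$$\max\{\delta(z,x),\delta(z,y)\}\le\delta(x,y)\ \Rightarrow\ \delta(z,t)\le\max\{\delta(t,x),\delta(t,y),\delta(x,y)\}.$$

Its *2-balls* are the sets $B_{xy}=\{z:\max\{\delta(z,x),\delta(z,y)\}\le\delta(x,y)\}$.

**Theorem 1** (Diatta and Fichet 1994). *The 2-balls of a quasi-ultrametric $\delta$ form a weak hierarchy, and $\operatorname{diam}_\delta B_{xy}=\delta(x,y)$. Conversely, if $f$ is an index on a quasi-hierarchy, then $\min\{f(C):x,y\in C\}$ is a quasi-ultrametric.*

Let $c(d)$ be the infimum of the numbers $D$ such that $d\le\delta\le Dd$ for some quasi-ultrametric $\delta$. It does not increase when points are deleted. Diameters without a subscript refer to $d$.

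**Lemma 1.** *The following assertions are equivalent:*

(i) $c(d)\le D$.

(ii) *In some weak hierarchy, each pair $x\neq y$ lies in a cluster of diameter at most $Dd(x,y)$.*

(iii) *In some weak hierarchy, each set $S$ with $|S|\ge2$ lies in a cluster of diameter at most $D\operatorname{diam}S$.*

*Proof:* Assume (i), take $D'>D$, and let $d\le\delta\le D'd$ with $\delta$ a quasi-ultrametric. If $x,y$ attain $\operatorname{diam}_\delta S$, then $S\subseteq B_{xy}$ and $\operatorname{diam}B_{xy}\le\delta(x,y)\le D'\operatorname{diam}S$. There are only finitely many families on $X$, so (iii) follows. Clearly (iii) implies (ii).

Given (ii), complete the family to a quasi-hierarchy and index it by $\operatorname{diam}C+\eta(|C|-1)$. Theorem 1 gives (i) as $\eta\to0$. □

### 2.3 Graph Models

A family, possibly with repeated members, is a weak hierarchy exactly when its bipartite incidence graph has no induced hexagon. The *square complex* of a graph is obtained by filling each 4-cycle with a disc.

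In a space with metric $\rho$, a point $z$ is *between* $x$ and $y$ if $\rho(x,z)+\rho(z,y)=\rho(x,y)$. A *median* of three points is a point between each two of them. A graph is *modular* if every three vertices have a median.

**Theorem 2** (Bandelt 1988; Hoda 2020, Proposition 1.19). *A connected bipartite graph with no induced hexagon is modular if its square complex is simply connected.*

## 3. The Distortion by a Quasi-ultrametric

### 3.1 An Upper Bound

**Theorem 3.** *Every metric on $n$ points satisfies $c(d)\le800\sqrt n$.*

*Proof:* We construct two laminar families. The first step adapts the minimal separator argument of Papasoglu (2020).

Embed $X$ isometrically in a normed space. For a point $p$ of that space, let $B(p,r)$ be the set of points of $X$ within distance $r$ of $p$. Set $K=4\sqrt n$ and $L_i=25^i$ for $i\in\mathbb Z$. Put

$$w_i(t)=\sqrt{L_i/(Kt)}\quad\text{for }0<t\le L_i/K,\qquad w_i(t)=0\quad\text{for }t>L_i/K.$$

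In a partition of $X$, the *$i$-weight* of $x$ is $w_i(t)$, where $t\le\infty$ is the distance from $x$ to the other classes. Among the partitions into classes of diameter at most $8L_i$, let $\mathcal P_i$ have the least total $i$-weight. Then, for every $p$,

$$\text{the total $i$-weight of }B(p,2L_i)\text{ in }\mathcal P_i\text{ is at most }4|B(p,5L_i)|/K.\tag{1}$$

Indeed, take $r\in[3L_i,4L_i]$ and make $B(p,r)$ a new class. The weights in $B(p,2L_i)$ become zero. The weight of any other point $x$ rises by at most $w_i(|\,\|x-p\|-r\,|)$. This quantity vanishes outside $B(p,5L_i)$, and its mean over $r$ is at most $4/K$. Minimality gives (1).

Call a pair $xy$ *$j$-bad* if $\mathcal P_j$ separates it and $d(x,y)\le L_j/K$, and *bad* if it is $j$-bad for some $j$. The first laminar family consists of the classes of the common refinements $\bigwedge_{j\ge i}\mathcal P_j$, $i\in\mathbb Z$. The second consists of the components of the graphs $G_r$, $r>0$, whose edges are the bad pairs of length at most $r$.

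Let $r=d(x,y)>0$, and let $i$ be least with $L_i\ge Kr$. If $xy$ is not bad, it lies in a member of the first family of diameter at most $8L_i<200Kr$. By Lemma 1, it remains to prove that the components of $G_r$ have diameter less than $L_i$.

Suppose that a simple path $\gamma$ of $G_r$ joins two points at distance at least $L_i$. Draw its edges as segments. An *$h$-arc* is a subarc of $\gamma$ which starts at a point $p$ and stops on first reaching distance $L_h$ from $p$. For such an arc, let $m=|B(p,5L_h)|$, and let $b$ be the length that it spends on edges which are $j$-bad for some $j\ge h$. Put

$$\Phi=b/L_h+4m/K^2.$$

Consider the initial $i$-arc. If a $j$-bad edge meets it and $j\ge i$, then the first vertex of that edge lies in $B(p,2L_i)$ and has $j$-weight at least $5^{j-i}$. By (1), there are at most $5^{i-j}\cdot4n/K$ such edges. Hence $b\le5nL_i/K^2$ and $\Phi\le9n/K^2<1$.

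Any $h$-arc contains 25 nonoverlapping $(h-1)$-arcs. They start where it first reaches distance $aL_{h-1}$ from $p$, for $a=0,\dots,24$. Their balls lie in $B(p,5L_h)$ and cover no point more than 11 times, so their counts satisfy $\sum m_a\le11m$. By (1), the $(h-1)$-bad edges meeting the $a$-th arc have total length at most $4m_aL_{h-1}/K^2$. The mean of $\Phi$ over the 25 arcs is therefore at most

$$\frac b{L_h}+\frac{8\cdot11}{25}\cdot\frac m{K^2}\le\Phi .$$

Thus for every $h\le i$ some $h$-arc has $\Phi<1$. But for small enough $h$ every edge of $\gamma$ counts in $b$, and then $b\ge L_h$. This is a contradiction. □

### 3.2 Problems and Basic Reductions

We shall use an auxiliary problem.

NAME: *RIT* (right isosceles triangles).
INSTANCE: A list of $N$ triples of variables, with repetitions allowed.
QUESTION: Can each variable $x$ be given a length $\ell(x)>0$ so that every triple lists the sides of a right isosceles triangle?

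An instance is *connected* if any two triples are linked through shared variables. Recall that *One-in-three 3SAT* is NP-complete even without negated literals (Garey and Johnson 1979, problem LO4).

**Lemma 2.** *From an instance of One-in-three 3SAT without negations, one can construct in polynomial time a connected instance of RIT. It has a solution with values in $\{1,\sqrt2,2\}$ if the answer is yes, and no solution otherwise.*

*Proof:* Write $\ell=(\sqrt2)^h$. Each triple must have exponents $t,t,t+1$ in some order. Take the clauses as triples, add $(z,z,z')$, and add $(z,x,x')$ and $(z',x,x'')$ for each Boolean variable $x$.

Normalize a solution by $h(z)=0$. Then $h(z')=1$ and $h(x)\in\{-1,0,1\}\cap\{0,1,2\}$. So exactly one variable of each clause has exponent 1. Conversely, a truth assignment $h$ extends by $h(z)=0$, $h(z')=1$, $h(x')=1-h(x)$, and $h(x'')=2h(x)$. □

Fix a connected instance of *RIT* and an even integer $s\ge20$. Put $M=s^2$. We build a complex $P$ from rhombi, each made of two equilateral triangles of side $M$.

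* For each triple, take a *torus*: a rhombus with opposite sides identified. Its three edges are closed geodesics, called *circles*, whose period vectors satisfy $u+v+w=0$. Label them by the three variables.
* For each variable, arrange the circles with that label cyclically, and join each to the next by a *tube*. A tube is a rhombus with one pair of opposite sides identified. Its other two sides are glued isometrically to the two circles, vertex to vertex.

There are $3N$ tubes, and each circle receives two tube ends. Subdivide every triangle into $M^2$ unit triangles. Let $X$ be the resulting vertex set, so that $M^2\le n\le4NM^2$. Define

$$d(x,y)=\min\{M,\ \text{the least number of unit edges in a path from $x$ to $y$}\}.$$

The untruncated edge distance is at least the path distance in $P$, and at most an absolute constant times it.

The pieces of $P$ are flat and are glued along closed geodesics. Hence the universal cover $\tilde P$ is CAT(0) (Bridson and Haefliger 1999, Chapter II.11). It consists of convex *planes*, joined by *strips* in the pattern of a tree.

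A loop in $P$ shorter than $M/2$ lies in an open tube or within distance $M/4$ of a torus. It can be deformed, without lengthening, into a cross-section of the tube or into the torus, where it is contractible. Therefore

$$\text{distinct lifts of a point of $P$ are at distance at least }M/2.\tag{2}$$

### 3.3 The Lower Bound and the NP-hardness

**Theorem 4.** (i) *The supremum of $c(d)$ over metrics on $n$ points is $\Theta(\sqrt n)$.*

(ii) *For each fixed $\varepsilon\in(0,1/4)$, it is NP-hard to approximate $c(d)$ within a factor $n^{1/4-\varepsilon}$, even for integer-valued metrics.*

*Proof:* We use Lemmas 3 and 4 below. The instance consisting of the single triple $(z,z,z)$ has no solution, so its metric satisfies $c(d)>M/10\ge\sqrt n/20$. Adding points covers the intermediate values of $n$. With Theorem 3, this proves (i).

For the instances of Lemma 2, we have $c(d)=O(s)$ if the answer is yes, and $c(d)>s^2/10$ otherwise. Take $s=20N^{\lceil1/\varepsilon\rceil}$. The construction is polynomial, and $n^{1/4-\varepsilon}\le(4N)^{1/4}s^{1-4\varepsilon}=o(s)$. This proves (ii). □

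**Lemma 3.** *If the instance has a solution with values in $\{1,\sqrt2,2\}$, then $c(d)=O(s)$, with an absolute constant.*

*Proof:* We reshape $P$ so that it carries a grid, in the manner of the folder complexes of Chepoi (2000). Deform each torus linearly so that its periods become

$$(s,0),\ (0,s),\ (-s,-s)\qquad\text{or}\qquad(s,s),\ (s,-s),\ (-2s,0),$$

with a circle labeled $x$ receiving length $s\ell(x)$. Accordingly, deform each tube into the parallelogram spanned by $(0,s)$ and the period $(s,0)$, $(s,s)$, or $(2s,0)$. In each piece a vertex is placed at the origin. Up to absolute constants, the new path distance is the old one divided by $s$.

The integer points and the horizontal and vertical unit segments joining them form a graph $G$ on $P$. The gluings respect the parity of the coordinate sum, so $G$ is bipartite, with *even* and *odd* vertices.

*The graph $G$ has no induced hexagon.* A hexagon is too short to cross a tube or to wind around a piece. An induced one would therefore lift to an induced hexagon $C$ in a graph of the following kind: a grid $Z=\mathbb Z^2$, with half-grids attached along horizontal lines, vertical lines, and diagonal lines of even vertices. Since $\mathbb Z^2$ has no induced hexagon, $C$ is not contained in a half-grid.

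Two vertices of $Z$ with a common neighbor outside $Z$ differ by $(\pm1,\pm1)$. So if two vertices of $Z$ differ by $(2,0)$ or $(0,2)$, their midpoint is their only common neighbor.

Consider a subpath of $C$ with ends $p,q$ in $Z$ and with nonempty interior outside $Z$. It lies in a half-grid $H$. Its ends are distinct and nonadjacent, since otherwise $C\subseteq H$. Its length is thus at most 4.

If $H$ is attached horizontally or vertically, this length is at least $\|p-q\|_1+2$. Then $\|p-q\|_1=2$, and $C$ returns through the midpoint, so again $C\subseteq H$. Hence $H$ is attached diagonally. If the length is 4, then $p$ and $q$ have a common neighbor and are opposite corners of a unit square. No path of length 4 between such corners is induced in $\mathbb Z^2$. The length is therefore 2.

It follows that the three even vertices of $C$ lie in $Z$, at mutual distance 2. They are neighbors of one vertex $m$ of $Z$, which is the midpoint of two of them. So $m\in C$, and the edge from $m$ to the third is a chord.

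*The clusters.* Cut each unit square along the diagonal joining its even vertices. This triangulates $P$, and each triangle has one odd vertex, adjacent in $G$ to the other two. For $x\in X$, choose a triangle containing $x$. Let $o(x)$ be its odd vertex, and let $\pi(x)$ be an even vertex with the larger barycentric coordinate at $x$. For odd $b$, put

$$C_b=\{x\in X:\pi(x)\text{ is adjacent to }b\}.$$

These sets and $X$ form a weak hierarchy, because $G$ has no induced hexagon. Each $C_b$ has bounded diameter in the new distance, so $\operatorname{diam}C_b=O(s)$.

Let $x,y$ be at new distance at most $1/5$. One of $o(y),\pi(y)$ has coordinate at least $1/3$ at $y$. Barycentric coordinates are $\sqrt2$-Lipschitz, so this vertex belongs to the triangle of $x$. In either case $x,y\in C_{o(x)}$. Since $d(x,y)\ge1$ for $x\ne y$, such pairs satisfy Lemma 1(ii) with $D=O(s)$. Every other pair has $d(x,y)=\Omega(s)$ and lies in $X$, whose diameter is at most $s^2$. □

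The converse must recover the lengths from an arbitrary weak hierarchy. We do so by restricting the directions in which a plane can branch. Munro and Petyt (2024) use restrictions of this kind against coarse medians, and Miesch (2015) studies related gluings of hyperconvex half-planes. Here both axes and diagonals are possible, and the choice between them encodes *RIT*.

**Lemma 4.** *If $c(d)\le M/10$, then the instance has a solution.*

*Proof:* Put $D=M/10$. By Lemma 1, there is a weak hierarchy in which the vertices of each unit triangle $\tau$ lie in a cluster $C_\tau$ of diameter at most $D$. Identify triangles with their centers. As $D<M$, all points of $C_\tau$ are within path distance $D+1$ of $\tau$.

*Step 1: a modular graph.* Join a lifted vertex $\tilde x$ to a lifted triangle $\tilde\tau$ when $x\in C_\tau$ and their distance in $\tilde P$ is at most $D+1$. Call this graph $\Gamma^+$.

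Every hexagon of $\Gamma^+$ has opposite vertices $\tilde x,\tilde\tau$ with $x\in C_\tau$, by the weak hierarchy condition. Some lift of $x$ is adjacent to $\tilde\tau$. It is within $4(D+1)<M/2$ of $\tilde x$, so by (2) it equals $\tilde x$. Thus every hexagon has a chord.

Let $\Gamma_0\subseteq\Gamma^+$ join each triangle to its three vertices. An edge path of $\tilde P$ becomes a walk of $\Gamma_0$ when a triangle is chosen on each edge, and every closed walk arises in this way up to backtracks. Different choices differ by 4-cycles, and the boundary of a triangle becomes a backtracking walk. Since $\tilde P$ is simply connected, so is the square complex of $\Gamma_0$.

Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by adding all edges of $\Gamma^+$ which are chords of hexagons of $\Gamma_j$. Each new edge closes a 4-cycle with three old ones, so simple connectivity is preserved. The union $\Gamma$ has no induced hexagon, and is modular by Theorem 2.

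The group $\pi_1(P)$ acts freely on $\Gamma$, with finitely many orbits of vertices and edges. Hence the graph metric $\rho$ of $\Gamma$ is quasi-isometric to the metric of $\tilde P$.

*Step 2: passage to the limit.* Let $Y$ be an ultralimit of the spaces $(\Gamma,\rho/k)$, $k\to\infty$, with a fixed base point. We keep the letter $\rho$ for its metric. Any three points of $Y$ have a median, obtained as a limit of medians.

On a plane $E$ of $\tilde P$, the metric $\rho$ is invariant under the period lattice and comparable with Euclidean distance. The limit $\hat E\subseteq Y$ is therefore a normed plane, in which a period $u$ has norm $\lim_k\rho(o,o+ku)/k$, for any vertex $o$ of $E$. If a strip joins $E$ to $E'$, then $\hat E$ and $\hat E'$ share the line $L$ spanned by its period. That period has the same norm in both planes.

Let $m\in Y\setminus\hat E$ be represented by $(m_k)$. For almost all $k$, the point $m_k$ lies in a component of $\tilde P\setminus E$, whose frontier is a single line $L_k$. The edges of $\Gamma$ have bounded length in $\tilde P$, so every path leaving this component passes within bounded distance of $L_k$. The lines $L_k$ thus have a limit line $L(m)\subseteq\hat E$, and

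$$\text{for each $y\in\hat E$, some point of $L(m)$ is between $m$ and $y$.}\tag{3}$$

The same conclusion holds for $y\in\hat E'$ unless $L(m)=L$.

Such a point $m$ cannot be a median of three points for which the conclusion of (3) holds. Otherwise it would also be a median of the three corresponding points of $L(m)$. One of these is between the other two, and $m$ would equal that point. In particular, all medians of three points of $\hat E$ lie in $\hat E$.

*Step 3: each $\hat E$ is an $\ell_1$ plane.* This consequence is classical (see Hanner 1956), and the argument is short. Let $a$ be an extreme point of the unit ball, and let $x\in\hat E\setminus\mathbb Ra$. The only points of $\hat E$ between $-Ta$ and $Ta$ are those of the segment. So a median of $x,-Ta,Ta$ has the form $t_0a$, and

$$\|x-ta\|=\|x-t_0a\|+|t-t_0|\qquad(|t|\le T).$$

For large $T$, the number $t_0$ minimizes the left side over $\mathbb R$ and is independent of $T$. By homogeneity, the norm is $\ell_1$ in the basis formed by $a$ and the normalization of $x-t_0a$. From now on we use these coordinates, which are unique up to signs and order.

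*Step 4: the line $L$ is an axis in both $\hat E$ and $\hat E'$, or a diagonal in both.* Let a unit vector $e$ of $L$ have coordinates $(\alpha,\beta)$ in $\hat E$ and $(\alpha',\beta')$ in $\hat E'$. We may take all four nonnegative. By symmetry, it suffices to show that $\alpha'\beta'>0$ implies $\alpha=\beta$ and $\alpha'=\beta'$.

Take $x=(\alpha',0)\in\hat E'$. Its distance to $te$ is

$$\varphi(t)=\alpha'|1-t|+\beta'|t|.$$

On $(0,1)$ this function has slope $\sigma=\beta'-\alpha'$, and $|\sigma|<1$. Every path from $E'$ to $E$ crosses the strip, so for $y\in\hat E$,

$$g(y):=\rho(x,y)=\min_t\,\{\varphi(t)+\|y-te\|_1\}.\tag{4}$$

The function $g$ is convex and piecewise affine, and $g(te)=\varphi(t)$.

Let $[y,y']\subseteq\hat E$ be a segment parallel to an axis and disjoint from $L$. Let $m$ be a median of $x,y,y'$. If $m\notin\hat E$, Step 2 forces $L(m)=L$. By (3), a point of $L$ is then between $y$ and $m$, hence between $y$ and $y'$, hence on the segment. This is impossible. So $m$ lies on the segment, and $g$ has only slopes $\pm1$ along it.

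Every affine piece of $g$ therefore has gradient $(\pm1,\pm1)$. The subdifferential of $g$ at $e/2$ is the convex hull of some of these four vectors. On the other hand, by (4) it equals

$$\{\xi\in[-1,1]^2:\ \alpha\xi_1+\beta\xi_2=\sigma\}.$$

This is a chord of the square through the interior point $(\sigma,\sigma)$. Its ends are corners, so it is a diagonal. Hence $\sigma=0$ and $\alpha=\beta$, as required.

*Step 5: the solution.* Give each circle the Euclidean length of its period in the coordinates of Step 3. By invariance under $\pi_1(P)$, this does not depend on the chosen lift. The length is the norm of the period for an axis, and that norm divided by $\sqrt2$ for a diagonal. By Step 4, circles joined by a tube have equal lengths, so the length depends only on the label.

The three periods of a torus form a nondegenerate triangle whose sides follow axes and diagonals. Its angles are multiples of $\pi/4$, so it is right isosceles. □

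## 4. Related Problems

### 4.1 Points in the Plane

The bound of Theorem 3 is nearly attained by planar data. The proof uses the reduction of square diagrams found in Hoda (2020, Lemma 1.6).

**Theorem 5.** *There are $n$-point subsets of the Euclidean plane with $c(d)=\Omega(\sqrt n/\log n)$.*

*Proof:* Let $D\ge2$ be an integer, $M=200D$, and $\theta=2\pi/M$. In the complex plane take

$$X=\{e^{\theta(a+\mathrm ib)}:\ a=0,\dots,A,\ \ b\in\mathbb Z\}.$$

We show that $c(d)>D$ for some $A=O(D\log^2D)$. This suffices, since then $n=O(D^2\log^2D)$.

Suppose that $c(d)\le D$, and take a weak hierarchy as in Lemma 1(iii). A *cell* $\tau$ consists of the four points with indices in $\{a,a+1\}\times\{b,b+1\}$. We locate it at its corner $(a,b)$ and write $|\tau|$ for the modulus of that corner. Its diameter is at most $3\theta|\tau|$, so it lies in a cluster $C_\tau$ of diameter at most $|\tau|/10$.

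A *radius* is a number $e^{\theta a}$ with $0\le a<A$. For a radius $R$, let $\Gamma_R$ be the graph on the points and cells of modulus at least $R$, with $x$ adjacent to $\tau$ when $x\in C_\tau$. Its closed walks trace polygons avoiding the origin, and its 4-cycles have winding number zero.

The points and cells of any one radius $r\ge R$ form a closed walk of length $2M$, called a *round*. Consecutive rounds differ by 4-cycles, so all rounds are freely homotopic in the square complex of $\Gamma_R$. Let $\lambda(R)$ be the least length of a closed walk in their class. Rounds wind once around the origin, so $1\le\lambda(R)\le2M$. We claim that

$$R'\ge10DR\ \Rightarrow\ \lambda(R')\ge2\lambda(R).\tag{5}$$

Each application of (5) uses $O(D\log D)$ values of $a$, and $O(\log D)$ applications contradict $\lambda\le2M$.

To prove (5), take a cluster of diameter at most $2DR$ containing the points of modulus $R$. Its points have modulus at most $3DR$. Add to $\Gamma_R$ a vertex $\omega$ representing this cluster. The new graph still has no induced hexagon.

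Let $\gamma$ attain $\lambda(R')$. A *diagram* is a connected plane multigraph, with a homomorphism to $\Gamma_R+\omega$, such that the outer walk maps to $\gamma$, all bounded faces have length 4, and at most one vertex maps to $\omega$. Diagrams exist: by van Kampen's lemma, $\gamma$ can be filled with squares and at most one copy of the round of radius $R$, and the points of that round can be joined to $\omega$. Since $\gamma$ has nonzero winding number, exactly one vertex $v$ of any diagram maps to $\omega$.

Choose a diagram $\Delta$ with the fewest edges. It has no parallel edges, since we could delete what they enclose and identify them. Its bounded faces are thus 4-cycles. An inner vertex of degree 2 could be deleted. Deleting one of degree 3 leaves a face of length 6, in which two opposite vertices have adjacent images and can be joined. So all inner vertices have degree at least 4.

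The other vertices of the faces at $v$ have modulus at most $\frac{10}9\cdot3DR<R'$, so they are inner. Let $q=\deg v$. Let $H$ be the component of $v$ in the subgraph induced by the inner vertices, and let $\lambda'$ be the length of its outer walk. The bounded faces of $H$ are faces of $\Delta$.

The outer walk of $H$ and the walk of length $2q$ around the faces at $v$ both avoid $v$ and surround it once. They are therefore homotopic to the outer walk of $\Delta$ through faces not containing $v$. Hence

$$\lambda'\ge\lambda(R)\qquad\text{and}\qquad2q\ge\lambda(R).$$

For a connected plane graph with bounded faces of length 4 and outer walk of length $l$, Euler's formula reads $\sum(4-\deg)=4+l$. Let $t$ be the number of edges of $\Delta$ with exactly one end in $H$. Applied to $H$, the formula gives $4+\lambda'\le4-q+t$.

Let the outer walk of $\Delta$ have $V_0$ distinct vertices and $E_0$ distinct edges, so that $V_0\le E_0\le\lambda(R')$. The $t$ edges end on this walk. Applied to $\Delta$, the formula gives

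$$4+\lambda(R')\le4-q+4V_0-2E_0-t\le4-q+2\lambda(R')-t.$$

Together these yield $\lambda(R')\ge\lambda'+2q\ge2\lambda(R)$. □

### 4.2 Pyramids, Circular Orders, and $k$-ultrametrics

The clusters of a pyramid are intervals of a linear order. More generally, we may allow arcs of a circular order, with $\delta(x,y)$ the least index of a cluster containing $x$ and $y$. A *$k$-ultrametric* (Jardine and Sibson 1971) satisfies $\delta(a,b)\le\max\{\delta(x,y):x\in S\cup\{a,b\},\,y\in S\}$ whenever $|S|=k$.

**Proposition 1.** *For pyramids, indexed systems of circular arcs, and $k$-ultrametrics with $k$ fixed, the worst distortion is $\Theta(n)$.*

*Proof:* Each model contains the ultrametrics, which gives the upper bound.

For arcs, take the tree formed by three paths of $m$ unit edges from a center $o$. In any circular order, two tips $a,c$ separate $o$ from the third tip $b$. They therefore separate the ends of some edge $xy$ on the path from $o$ to $b$. Every arc containing $x$ and $y$ contains $a$ or $c$, so $\delta\ge d$ forces $\delta(x,y)\ge m$.

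For $k$-ultrametrics, take the points $1,\dots,n$ on a line. Distortion $D$ gives $\delta(a,b)\le kD$ when $0<b-a\le k$. Induction on $b-a$, with $S=\{a+1,\dots,a+k\}$, extends this bound to all pairs. Hence $n-1\le kD$. □

### 4.3 The $(k+2)$-point Inequality and the $L_\infty$ Norm

The *$(k+2)$-point inequality* (Bertrand and Janowitz 1999) requires, for all $u,v$ and all $k$-sets $A$,

$$\max_{x\in A}\delta(u,x)\le\operatorname{diam}_\delta A\ \Rightarrow\ \delta(u,v)\le\operatorname{diam}_\delta(A\cup\{v\}).$$

Let $c_k(d)$ be the infimum of the distortions in this model. For $k\ge2$, a diametral pair of $A$ shows that quasi-ultrametrics satisfy the inequality. Thus $c_k\le c$.

**Theorem 6.** *For each fixed $k\ge2$, both assertions of Theorem 4 hold for $c_k$.*

*Proof:* Let $d_{\min}$ and $d_{\max}$ be the extreme nonzero values of $d$, so that $c(d)\le d_{\max}/d_{\min}$. Replace each point by a group of $k$ copies at mutual distance $d_{\min}^2/d_{\max}$, and call the new metric $d^+$. It suffices to prove $c_k(d^+)=c(d)$, since a rescaling restores integer values. Replacing points by groups in a quasi-hierarchy gives $c_k(d^+)\le c(d^+)\le c(d)$, by Lemma 1.

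Suppose that $\delta$ satisfies the inequality and $d^+\le\delta\le Dd^+$, with $D<c(d)$. Inside groups, $\delta\le d_{\min}$. For $x\ne y$, let $\delta^*(x,y)$ be the largest value of $\delta$ between the two groups. Then $d\le\delta^*\le Dd$.

Given distinct $x,y,z,t$, choose a $k$-set $A$ in the groups of $x$ and $y$ which contains a pair attaining $\delta^*(x,y)$. Choose $u,v$ attaining $\delta^*(z,t)$. The inequality for $A,u,v$ gives the four-point inequality for $\delta^*$. This contradicts $D<c(d)$. □

The next statement settles, for these models, the case $p=\infty$ left open by Barthélemy and Brucker. For $k=2$ it can also be derived from the sandwich theorem quoted in Section 1.

**Corollary 1.** *For fixed $k\ge2$ and $\varepsilon\in(0,1)$, the least $L_\infty$ error of a dissimilarity satisfying the $(k+2)$-point inequality is NP-hard to approximate within $2-\varepsilon$. This also holds when all values must be integers.*

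*Proof:* Off the diagonal, put $d'=\lfloor\log_2d^+\rfloor+\kappa$, with $\kappa$ a sufficiently large integer. The inequality depends only on the order of the values, so the infimum of the errors for $d'$ is $\frac12\log_2c_k(d^+)+O(1)$. In our reduction it is at most $\frac12\log_2s+O(1)$ or at least $\log_2s-O(1)$.

For the integer version, multiply $d'$ by $n^2$, where $n$ now counts the copies. Any fit can be made integral, with the same order of values, by moving each entry by at most $n^2$. The gap is preserved. □

### 4.4 Some Open Questions

The exponent $1/2$ in Theorem 4(i) is exact, but we do not know whether the exponent $1/4$ in (ii) is optimal. A factor $\log n$ remains between Theorems 3 and 5 in the plane. Finally, our lower bounds do not cover the $k$-weak hierarchies, $k\ge3$, which satisfy condition (G) of Barthélemy and Brucker (2001, Section 4.2) without their condition $(I_k)$.
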